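\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Can Covariates Hide Latent Groups? Spacings and Log-Concavity in Additive Models with Density Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In additive models for log quantile densities with latent groups, the covariate effects cancel from the difference between two groups. We ask whether they also cancel from the difficulty of telling the groups apart when each density is seen through $T$ draws. In general they do not. Under a strong covariate effect each draw either reveals the group or is useless, with a probability determined by the shape of the effect, and an effect with a single peak erases the groups entirely. For log-concave responses this cannot happen. We prove that the standardized spacings of a sample from any log-concave density have joint density at most $eT^{3/2}$ times that of independent standard exponential variables. The factor is optimal up to a constant. It must grow exponentially for every continuous positive density on $[0,1]$ that is not log-concave. The inequality yields finite-sample classification bounds that do not involve the covariate effects. When the subject-level errors are small relative to the group separation $\delta$, it also yields the sharp threshold $T\delta^2=8\log n$ for recovering the groups of $n$ subjects, with all curves and the number of groups unknown.
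\end{abstract}

\section{Introduction}

Probability densities are increasingly treated as responses in regression. Since they do not form a linear space, \citet{pm16} proposed working with the log quantile density (LQD) transformation $\Psi$, and \citet{hmp20} developed additive regression on this scale. A separate literature finds latent groups among regression curves; see \citet{vl17} and \citet{c19}. \citet{hly21} joined the two in the model
\begin{equation}\label{eq:model}
f_i(u)=\Psi(z_i)(u)=c_i+m_{k_i}(u)+g(u,x_i)+\varepsilon_i(u),\qquad g(u,x)=\sum_{l=1}^p g_l(u,x_l),
\end{equation}
for $1\le i\le n$. Here $z_i$ is the density of subject $i$, $k_i\in\{1,\dots,K\}$ is an unknown label, $x_i\in[0,1]^p$ is a covariate vector and $\varepsilon_i$ is an error curve. We display the constant $c_i$ that fixes the length of the support. Each $z_i$ is observed through $T$ independent draws.

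The covariate effect is common to all groups. It therefore drops out of their differences, and the separation
\[
\delta=\min_{k\ne k'}\|m_k-m_{k'}\|_\circ,\qquad \|h\|_\circ=\min_{c\in\mathbb R}\|h-c\|_{L^2(0,1)},
\]
does not involve $g$. \citet{hly21} state their separation condition through a distance of this kind. The draws, however, come from $z_i$, which depends nonlinearly on $f_i$. This article asks whether a covariate effect, even a known one, can make well separated groups indistinguishable, and what prevents it.

Existing work on sampled densities does not settle this. The error bounds of \citet{pm16} and \citet{hly21} assume smooth densities bounded away from zero, and the effect of $g$ is absorbed in their constants. \citet{jn26} obtain pointwise asymptotics for the quantile density of one sample. For Wasserstein barycenters, \citet{pswg26} study sparse sampling and \citet{bhp26} determine the minimax rates in $n$ and $T$. Those results concern a population mean, with no groups or covariates.

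Our answer has two parts. First, covariates can hide groups completely, and we find the exact limiting error under a strong effect. Second, they cannot do so when the responses are log-concave. The reason is that the spacings $D_j=Y_{(j+1)}-Y_{(j)}$ of a sample from any log-concave density $z$ satisfy
\begin{equation}\label{eq:intro}
P\Big\{\big((T-1)\,e^{-\Psi(z)(j/T)}D_j\big)_{j<T}\in A\Big\}\le eT^{3/2}\,P\{(E_j)_{j<T}\in A\}
\end{equation}
for every Borel set $A$, where the $E_j$ are independent standard exponential variables. Thus the log spacings follow the additive model \eqref{eq:model} with independent noise of a known law, up to a polynomial factor in any error probability. No smoothness, bounded support or lower bound on $z$ is required.

The approximation of spacings by exponentials is classical. It is exact for exponential samples \citep{r53} and holds asymptotically for fixed collections of spacings \citep{p65}. Under monotone hazard rates, \citet{bp66} obtained stochastic comparisons and \citet{bt12} obtained concentration inequalities for order statistics. The result closest to \eqref{eq:intro} comes from optimal transport. The remainder term in the proof of the inequality of \citet{t96} shows that, for log-concave $z$,
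\begin{equation}\label{eq:transport}
\mathrm{KL}(\tilde z\,\|\,z)\ge\int_0^1(e^{h}-1-h)\,du,\qquad h=\Psi(\tilde z)-\Psi(z);
\end{equation}
see \citet{bk08} and equation (20) of the arXiv version of \citet{ce17}. This anticipates \eqref{eq:intro} at the level of large deviation exponents, and we borrow its tangent-line argument. To our knowledge, the finite-sample bound on the joint density, the optimal order of its factor and its converse are new.

Section 2 fixes notation, Section 3 describes procedures based on spacings, and Section 4 states the results. Section 5 works out two examples and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Log Quantile Density Transformation}

For a density $z$ with distribution function $F$ and quantile function $Q$, put
\[
I(u)=z(Q(u)),\qquad q(u)=Q'(u)=1/I(u),\qquad \Psi(z)=\log q .
\]
For continuous $f$ on $[0,1]$, let $\Psi^{-1}(f)$ be the density on $[0,1]$ with quantile density $e^f/\int_0^1e^f$. Since $I'=(\log z)'\circ Q$, the density $z$ is log-concave exactly when $I$ is concave \citep{b96}. In our upper bounds the supports, the locations and the constants $c_i$ are arbitrary. Unless stated otherwise, we condition on the labels, covariates and errors, so that only the draws are random. Draws from different subjects are independent.

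\subsection{Standardized Spacings}

Let $T\ge2$, $N=T-1$ and $u_j=j/T$. For a sample with order statistics $Y_{(1)}<\dots<Y_{(T)}$, define
\[
D_j=Y_{(j+1)}-Y_{(j)},\qquad \xi_j=N\,I(u_j)\,D_j,\qquad 1\le j\le N.
\]
Adding the subject index, we have the identity
\begin{equation}\label{eq:spacing}
\log(ND_{ij})=c_i+m_{k_i}(u_j)+g(u_j,x_i)+\varepsilon_i(u_j)+\log\xi_{ij}.
\end{equation}
The $\xi_{ij}$ are dependent within a subject, and their law depends on $g(\cdot,x_i)$. Let $C_T(z)$ be the smallest constant $C$ such that $P(\xi\in A)\le C\,P\{(E_1,\dots,E_N)\in A\}$ for all Borel $A$.

\section{Identification and estimation methodology}

\subsection{Classification with known curves}

Let $\bar m_k=m_k-N^{-1}\sum_jm_k(u_j)$. We remove each candidate curve from the spacings and choose the one that leaves the smallest total length:
\begin{equation}\label{eq:rule}
\hat k_i=\arg\min_k\sum_{j=1}^ND_{ij}\exp\{-\bar m_k(u_j)-g(u_j,x_i)\}.
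\end{equation}

\subsection{Identifying the groups with unknown curves}

The covariates do not vary with $u$, so unrestricted subject-specific curves can absorb $g$. We avoid this difficulty by comparing only subjects with nearby covariates. Partition $[0,1]^p$ into equal cubes, called cells. Two subjects are neighbors if their cells coincide or touch. For an integer $J\ge5$ put
\[
\tau=J^{-1/2},\qquad M=\lfloor(1-2\tau)T/J\rfloor,\qquad j_b=\lceil\tau T\rceil+bM\quad(0\le b\le J).
\]
We identify a vector in $\mathbb R^J$ with a step function on $J$ equal subintervals of $(0,1)$, so that $\|\cdot\|_\circ$ applies to it. Algorithm 1 takes a threshold $\rho>0$ and a lower bound $\zeta>0$ on the group proportions. It does not take $K$. Its use of central points is adapted from density-based clustering \citep{eksx96}.

\begin{algorithm}[H]
\caption{Identifying Latent Groups from Interquantile Lengths}
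\begin{algorithmic}[1]
\STATE \textbf{Summaries:} Compute $S_i=\big(\log\{Y_{i,(j_b)}-Y_{i,(j_{b-1})}\}\big)_{1\le b\le J}$.
\STATE \textbf{Central subjects:} Call $i$ central if $\|S_i-S_{i'}\|_\circ\le\rho$ for at least a fraction $\zeta/2$ of the subjects $i'$ in its cell.
\STATE \textbf{Single linkage:} Link central neighbors at distance at most $5\rho$, and take the connected components as clusters.
\STATE \textbf{Assignment:} Give each remaining subject the cluster of the central subject in its cell whose summary is nearest.
\end{algorithmic}
\end{algorithm}

\subsection{Post-grouping estimation}

Let $R_{ij}=\log(ND_{ij})+\gamma$, where $\gamma$ is Euler's constant. Once the groups are found, we regress $R$ by least squares on subject constants, group-specific splines in $u$ and tensor splines in each $(u,x_l)$. No density is estimated beforehand.

\section{Theoretical Results}

We begin by showing that covariates can hide groups. For a function $G$ on $[0,1]$ let
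\[
\mathcal S(G)=\Big\{u:\ G(u)=\max_{[0,u]}G\ \text{ or }\ G(u)=\max_{[u,1]}G\Big\}.
\]
As in the rising sun lemma, these are the points of the graph that are lit by horizontal light from one side or the other. Write $|\mathcal S(G)|$ for the Lebesgue measure of this set.

\begin{thm}\label{thm:mask}
Let $G\in C^1[0,1]$ have finitely many critical points and distinct values at its local maximizers, endpoints included. Let $u^*$ be its global maximizer. Let $m_1,m_2\in C[0,1]$, and suppose that $(m_1-m_2)(a)\ne(m_1-m_2)(u^*)$ at every other local maximizer $a$. Let $\beta_T(t)$ be the Bayes error, under equal priors, for deciding between $\Psi^{-1}(m_1+tG)$ and $\Psi^{-1}(m_2+tG)$ from $T$ draws. Then for every $T\ge1$,
\[
\lim_{t\to\infty}\beta_T(t)=\tfrac12\,|\mathcal S(G)|^T .
\]
In particular, if $G$ has a single local maximizer, the limit is $1/2$ for all $m_1,m_2$.
\end{thm}

For instance, the effect $g(u,x)=t(2x-1)u$ erases any two groups at every $x\ne1/2$, although $\delta$ does not change with $t$. The next theorem is our main result.

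\begin{thm}\label{thm:dom}
Put $C_T=T!\,e^{N}/N^{N}$, so that $C_T\le eT^{3/2}$.

(i) For every log-concave density $z$ on $\mathbb R$ and every $T\ge2$, $C_T(z)\le C_T$.

(ii) For every $T\ge3$ there is a log-concave density $z$ with $C_T(z)\ge e^{-3}C_T$.

(iii) If $z$ is supported on $[0,1]$, is continuous and positive there, and is not log-concave, then $\liminf_{T\to\infty}T^{-1}\log C_T(z)>0$.
\end{thm}

\begin{thm}\label{thm:known}
Suppose that $z_i$ is log-concave, $\varepsilon_i=0$ and $k_i=k$. For every $T\ge2$, rule \eqref{eq:rule} satisfies
\[
P(\hat k_i\ne k)\le eT^{3/2}\sum_{k'\ne k}\ \prod_{j=1}^N\operatorname{sech}\frac{\bar m_k(u_j)-\bar m_{k'}(u_j)}2 .
\]
\end{thm}

The covariate effect is absent from this bound. Log-concavity is also the exact condition for small group differences to be no harder to detect than at the uniform density. Let $\mathcal J(f,h)$ be the Fisher information of $s\mapsto\Psi^{-1}(f+sh)$ at $s=0$. Then $\mathcal J(0,h)=\|h\|_\circ^2$. The ``if'' part of the following statement is the linearization of \eqref{eq:transport}.

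\begin{prop}\label{prop:fisher}
Let $f\in C^2[0,1]$. Then $\mathcal J(f,h)\ge\|h\|_\circ^2$ for all $h\in C^1[0,1]$ if and only if $\Psi^{-1}(f)$ is log-concave.
\end{prop}

For unknown curves we let $n\to\infty$. Let $\omega$ be the largest oscillation on $[\tau,1-\tau]$ of $g(\cdot,x_i)+\varepsilon_i-g(\cdot,x_{i'})-\varepsilon_{i'}$ over neighbors $i,i'$. We use the following assumptions.

(A1) Every $z_i$ is log-concave.

(A2) $K\ge2$ is fixed and $m_k=m_0+\lambda h_k$. The $h_k$ are fixed, continuous on $(0,1)$ and square integrable, with nonconstant pairwise differences. The curve $m_0$ and the scalar $\lambda>0$ may depend on $n$.

(A3) Each cell contains at least $\log n$ subjects, and each group makes up at least a fixed fraction $\zeta$ of them.

(A4) $\log n=o(T)$ and $\log T=o(\log n)$.

(A5) $J\to\infty$, $J=O(\log T)$, $J\log n=o(T)$, $\omega+(\log T/T)^{1/2}=o(\rho)$ and $\rho=o(\delta)$.

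\begin{rem}
Assumption (A3) allows the labels to depend on the covariates. Under (A4) and $T\delta^2\ge8\log n$, a threshold $\rho$ as in (A5) exists whenever $\omega=o(\delta)$. If the $g_l$ are $L$-Lipschitz in $x_l$ and the cells have side $r$, then $\omega\le4pLr+4\max_i\|\varepsilon_i\|_\infty$. For fixed $p,L$ and $r=n^{-1/(2p)}$ the first term is negligible. The substantive restriction is therefore that the errors be small relative to $\delta$.
\end{rem}

\begin{thm}\label{thm:recovery}
Fix $\eta\in(0,8)$.

(i) If (A1)--(A5) hold and $T\delta^2\ge(8+\eta)\log n$, then Algorithm 1 returns the true partition, and hence $K$, with probability tending to one.

(ii) Suppose that (A4) holds and $T\delta^2\le(8-\eta)\log n$. For every $h\in C^2[0,1]$ with $\|h\|_\circ=1$ there is a model satisfying (A1) and (A2) for large $n$, with $K=2$, $m_1-m_2=\delta h$, $g=0$ and $\varepsilon_i=0$, in which the following holds. If the labels are independent and uniform, every procedure recovers the partition with probability tending to zero, even if it knows the curves.
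\end{thm}

The constant $8$ is the one known for Gaussian mixtures of low dimension \citep{cy21}. Over log-concave responses, unknown covariate effects thus do not raise the worst-case number of draws above that Gaussian benchmark. Our last result concerns the refit.

\begin{thm}\label{thm:fit}
Assume (A1). Let $\Pi$ be a nonrandom orthogonal projection of $\mathbb R^{nN}$ of rank $d$, and let $\mathbf f=(f_i(u_j))_{i,j}$. For a universal constant $C$ and all $n\ge1$, $T\ge2$,
\[
\frac1{nN}\,E\,|\Pi R-\Pi\mathbf f|^2\le C\,\frac{\log^2T}{T}\Big(1+\frac dn\Big).
\]
\end{thm}

Take $\Pi$ to be the projection of Section 3.3 for the true groups, with $d=O(n)$. The fit from the draws then differs from the fit to the unobserved curves by $O_p(T^{-1/2}\log T)$ in root mean square on the grid. The corresponding term in the sup-norm bounds of \citet{hly21} is of order at least $T^{-2/5}$ for every kernel bandwidth.

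\section{Examples}

\subsection{A sinusoidal design}

The simulation design of \citet{hly21} has covariate effect $\sin(2\pi u)\{2x_1-1+\sin(2\pi x_2)\}$. Omit the errors, multiply this effect by $t$, and take a subject for whom the bracket is positive. The local maximizers are $1/4$ and $1$, and $\mathcal S(G)=[0,1/2]\cup\{1\}$. For their three group curves, $m_k(1/4)-m_k(1)$ equals $\sqrt2$, $-\sqrt2$ and $9/8$, so Theorem \ref{thm:mask} applies to every pair. Each pairwise Bayes error tends to $2^{-T-1}$. If $\sin(2\pi u)$ in the covariate effect is replaced by $\sin(\pi u)$, each tends to $1/2$.

\subsection{Weibull responses}

A Weibull density with shape $1/a$ has, up to a constant,
\[
\Psi(z)(u)=(a-1)\log\{-\log(1-u)\}-\log(1-u),
\]
and it is log-concave for $0<a\le1$. If $a$ is a group constant $a_k$ plus an additive function of the covariates, then \eqref{eq:model} holds with $\delta^2=(\pi^2/6)\min_{k\ne k'}(a_k-a_{k'})^2$. These densities have unbounded support, so they fall outside the usual assumptions for the LQD transformation. They satisfy (A1), and Theorems \ref{thm:known} and \ref{thm:fit} apply at every sample size.

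\section{Discussion}

Separation on the LQD scale does not by itself measure how hard the groups are to find. A common covariate effect can erase it, while for log-concave responses it gives a guarantee that is sharp in the worst case. Theorem \ref{thm:dom} is not tied to our procedures. Any tail bound for one subject in the exponential regression model carries over to log-concave samples at the cost of the factor $C_T$.

Some cases remain open. Theorem \ref{thm:recovery} does not give the sharp constant when the errors are comparable with $\delta$, or when $T$ is a power of $n$. Theorem \ref{thm:mask} is a limit at fixed $T$, and we have not determined how fast $T$ must grow with $t$ to restore consistency. The best constant in Theorem \ref{thm:dom}(i) is known only within a factor $e^3$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:mask}}

Let $q_k,Q_k,F_k$ belong to $\Psi^{-1}(m_k+tG)$. Put $v_t=F_2\circ Q_1$ and $L_t=v_t'=q_1/(q_2\circ v_t)$. Then $L_t(u)$ is the likelihood ratio of group 2 to group 1 at $Q_1(u)$. With independent uniform $U_j$,
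\[
\beta_T(t)=\tfrac12E\min\Big\{1,\prod_{j=1}^TL_t(U_j)\Big\}.
\]
It suffices to show that $L_t\to1_{\mathcal S(G)}$ in measure. By the reflection $u\mapsto1-u$, $y\mapsto1-y$ we need only treat $u<u^*$. There $u\in\mathcal S(G)$ means $G(u)=\max_{[0,u]}G$.

Put $\Theta(v)=\int_0^ve^{tG}$. Since the $m_k$ are bounded, for $v>0$,
\begin{equation}\label{eq:logQ}
t^{-1}\log Q_k(v)\to\max_{[0,v]}G-G(u^*).
\end{equation}
If $G$ has a unique maximizer $a$ on $[0,v]$, the normalized measure $e^{tG(s)}ds$ on $[0,v]$ concentrates at $a$. Hence
\begin{equation}\label{eq:laplace}
Q_k(v)\sim e^{m_k(a)-m_k(u^*)}\,\Theta(v)/\Theta(1).
\end{equation}

\emph{Points in $\mathcal S(G)$.} The function $G$ is piecewise strictly monotone. So, with finitely many exceptions, such a point $u$ has $G'(u)>0$ and $G(s)<G(u)$ for all $s<u$. Then for some $c>0$ we have $G(s)-G(v)\le-c(v-s)$ for all $v$ near $u$ and all $s\le v$. The limit in \eqref{eq:logQ} is strictly increasing near $u$ and is the same for both groups, so $v_t(u)\to u$. By dominated convergence, as $t\to\infty$ and $v\to u$,
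\[
\frac{tQ_k(v)}{q_k(v)}=\int_0^{tv}e^{m_k(v-r/t)-m_k(v)}\,e^{t\{G(v-r/t)-G(v)\}}\,dr\to\frac1{G'(u)} .
\]
Since $Q_2(v_t(u))=Q_1(u)$, it follows that $L_t(u)=q_1(u)/q_2(v_t(u))\to1$.

\emph{Points outside $\mathcal S(G)$.} These form finitely many intervals $(a,b)$, where $a\ne u^*$ is a local maximizer, $a$ is the unique maximizer on $[0,b)$, and $G(b)=G(a)$. The values at local maximizers are distinct, so $b$ is not one of them, and $G$ exceeds $G(a)$ just to the right of $b$. Fix $b'\in(a,b)$ and put $A_t=\Theta(b')/\Theta(1)$. All $\Theta(v)$ with $v\in(a,b)$ are asymptotically equivalent. Hence \eqref{eq:logQ} and \eqref{eq:laplace} give
\[
\frac{Q_k(v)}{A_t}\to
\begin{cases}0,&v<a,\\ \alpha_k:=e^{m_k(a)-m_k(u^*)},&a<v<b,\\ \infty,&v>b.\end{cases}
\]
By hypothesis $\alpha_1\ne\alpha_2$. For every $u\in(a,b)$ we therefore have $v_t(u)\to a$ if $\alpha_1<\alpha_2$, and $v_t(u)\to b$ otherwise. Thus $\int_{u'}^{u''}L_t=v_t(u'')-v_t(u')\to0$ whenever $a<u'<u''<b$, and $L_t\to0$ in measure on $(a,b)$. \qed

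\subsection{Proof of Theorem \ref{thm:dom}}

The bound $C_T\le eT^{3/2}$ follows from $N!\le eN^{N+1/2}e^{-N}$. Write $I_j=I(u_j)$. For $d\in[0,\infty)^N$ put $s_1=0$ and $s_j=d_1+\dots+d_{j-1}$. The spacings have density
\[
p(d)=T!\int\prod_{j=1}^Tz(y+s_j)\,dy .
\]
So $C_T(z)$ is the essential supremum of the density ratio
\[
\Lambda(d)=\frac{p(d)\exp\big(N\sum_jI_jd_j\big)}{N^N\prod_jI_j}.
\]
Set $z=0$ at the endpoints of its support. Then $\Lambda$ is lower semicontinuous by Fatou's lemma, so each of its values is a lower bound for $C_T(z)$.

(i) Concavity gives $I(1/2)\min(u,1-u)\le I(u)\le2I(1/2)$, so $\log I$ is integrable. Let $y$ lie in the interior of the support. The tangent inequality for $\log z$ at $Q(u)$, together with $IQ'=1$, gives for almost every $u$
\[
\log z(y)\le\log I(u)+I'(u)\{y-Q(u)\}=\log I(u)+1+\frac{d}{du}\big[I(u)\{y-Q(u)\}\big].
\]
The bracket is locally Lipschitz on $(0,1)$. Take $y_1\le\dots\le y_T$ in the interior of the support. Apply the inequality with $y=y_j$ on $((j-1)/T,j/T)$ and integrate over $[\epsilon,1-\epsilon]$. The two boundary terms at $u_j$ combine to $-I_j(y_{j+1}-y_j)$. The outer boundary terms are
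\[
-I(\epsilon)\{y_1-Q(\epsilon)\}\quad\text{and}\quad I(1-\epsilon)\{y_T-Q(1-\epsilon)\},
\]
and both are negative for small $\epsilon$. Letting $\epsilon\to0$,
\begin{equation}\label{eq:tangent}
\frac1T\sum_{j=1}^T\log z(y_j)\le1+\int_0^1\log I-\sum_{j=1}^NI_j(y_{j+1}-y_j).
\end{equation}
In $p(d)$ write $z=z^{N/T}z^{1/T}$. Bound the product of the first factors by \eqref{eq:tangent}, which does not depend on the common shift $y$. H\"older's inequality gives $\int\prod_jz(y+s_j)^{1/T}dy\le1$ for the second factors. Therefore
\[
\Lambda(d)\le C_T\exp\Big(N\int_0^1\log I-\sum_{j=1}^N\log I_j\Big).
\]
Let $U_{(1)},\dots,U_{(N)}$ be the order statistics of $N$ uniform variables, so that $EU_{(j)}=u_j$. Since $\log I$ is concave, Jensen's inequality gives
\[
\sum_{j=1}^N\log I_j\ge\sum_{j=1}^NE\log I(U_{(j)})=N\int_0^1\log I .
\]
Hence $\Lambda\le C_T$.

(ii) Let $c=1-2/T$ and $z(y)=c\exp\{-(T-2)\operatorname{dist}(y,[0,1])\}$. Each tail has mass $1/T$, so $I_j=c$ for all $j$. Take $d_1=d_N=1$ and all other $d_j=0$. Integrating only over $y\in[-1,0]$ gives $p(d)\ge T!\,c^Te^{-(T-2)}$. Therefore
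\[
\Lambda(d)\ge C_T\,c\,e^{-(T-2)+2Nc-N}=C_T\,(1-2/T)\,e^{4/T}e^{-3}\ge e^{-3}C_T ,
\]
because $(1-x)e^{2x}\ge1$ on $[0,2/3]$.

(iii) There are $0<a<b<1$ and an affine function $\ell$ that equals $\log z$ at $a$ and $b$ and exceeds it between them. Put $P_0=F(b)-F(a)$ and
\begin{align*}
\Gamma_a&=P_0\log z(a)+z(b)(b-a)-P_0-\int_a^bz\log z,\\
\Gamma_b&=P_0\log z(b)+z(a)(b-a)-P_0-\int_a^bz\log z .
\end{align*}
Let $w=e^\ell$, and let $\bar y=\alpha a+(1-\alpha)b$ be the center of mass of $w-z$ on $[a,b]$. Differentiating $w(y)(y-\bar y)$ shows that
\[
z(b)(b-\bar y)+z(a)(\bar y-a)=\int_a^bw\,\{1+\ell-\ell(\bar y)\}.
\]
Consequently
\[
\alpha\Gamma_a+(1-\alpha)\Gamma_b=\int_a^b\big[(w-z)+(w-z)\{\ell-\ell(\bar y)\}+z(\ell-\log z)\big]>0,
\]
since the middle term integrates to zero and the other two are positive. By reflection we may assume $\Gamma_a>0$.

Define $y(u)=a$ on $[F(a),F(b)]$ and $y(u)=Q(u)$ elsewhere. Put $y_j=y((j-\frac12)/T)$ and $d_j=y_{j+1}-y_j$. For some $\kappa>0$, all $y_j$ lie in $[\kappa/T,1-\kappa/T]$. Integrate over common shifts smaller than $\kappa/T$ and use the uniform continuity of $\log z$. This gives $p(d)\ge T!\,e^{o(T)}\prod_jz(y_j)$. Moreover $T^{-1}\log(T!/N^N)\to-1$, and convergence of Riemann--Stieltjes sums gives
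\begin{align*}
\frac1T\sum_{j=1}^T\log z(y_j)-\frac1T\sum_{j=1}^N\log I_j&\to P_0\log z(a)-\int_a^bz\log z,\\
\sum_{j=1}^NI_jd_j&\to1-P_0+z(b)(b-a).
\end{align*}
Adding these limits, $\liminf T^{-1}\log\Lambda(d)\ge\Gamma_a>0$. \qed

\subsection{Proof of Theorem \ref{thm:known}}

Fix $k'\ne k$ and put $\Delta_j=\bar m_k(u_j)-\bar m_{k'}(u_j)$, so that $\sum_j\Delta_j=0$. By \eqref{eq:spacing}, the rule can select $k'$ only if $\sum_j\xi_{ij}(e^{\Delta_j}-1)\le0$. By Theorem \ref{thm:dom}(i) and Markov's inequality, this has probability at most
\[
C_T\,E\exp\Big\{-\frac12\sum_jE_j(e^{\Delta_j}-1)\Big\}=C_T\prod_j\frac2{1+e^{\Delta_j}}=C_T\prod_j\operatorname{sech}\frac{\Delta_j}2 .
\]
Sum over $k'$. \qed

\subsection{Proof of Proposition \ref{prop:fisher}}

Normalize $\int e^f=1$. Put $c=\int he^f$ and $w(u)=e^{-f(u)}\int_0^u(h-c)e^f$. Then $w(0)=w(1)=0$ and $w'+f'w=h-c$. At $s=0$ and $y=Q(u)$ we have $\partial_sF_s(y)=-w(u)$. Since $\log z_s=-\log q_s\circ F_s$, the score is $-(h-c)+f'w=-w'$. Integration by parts and $I''/I=f'^2-f''$ give
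\[
\mathcal J(f,h)=\int w'^2=\int(h-c)^2-\int w^2\,I''/I .
\]
If $I''\le0$, this is at least $\|h\|_\circ^2$. Otherwise choose a smooth $w\ne0$ supported in $\{I''>0\}\cap(0,1)$ with $\int f'w=0$, and put $h=w'+f'w$. Then $c=0$ and $\int h=0$, so $\mathcal J(f,h)<\|h\|_\circ^2$. \qed

\subsection{Proof of Theorem \ref{thm:recovery}}

Let $B_b=\{j_{b-1},\dots,j_b-1\}$. Then $S_{ib}=\mu_{ib}+\log X_{ib}$, where
\[
\mu_{ib}=\log\Big(\frac1N\sum_{j\in B_b}e^{f_i(u_j)}\Big),\qquad X_{ib}=\sum_{j\in B_b}w_{ij}\xi_{ij},
\]
and the weights $w_{ij}\propto e^{f_i(u_j)}$ sum to one over each block.

\begin{lem}\label{lem:tail}
Assume (A1), $J\to\infty$ and $J=O(\log T)$. If $Jr^2\to0$ and $Tr^2/\log T\to\infty$, then
\[
\max_iP(\|S_i-\mu_i\|_\circ>r)\le\exp\{-(1-o(1))Tr^2/2\}.
\]
\end{lem}

\begin{proof}
Drop the index $i$. For $u<v$, concavity gives $I(v)/I(u)\le v/u$ and $I(u)/I(v)\le(1-u)/(1-v)$. The grid points of a block lie in $[\tau,1-\tau]$ and within $1/J$ of each other. Hence
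\[
w_j\le w^*:=(1+J^{-1/2})/M=(1+o(1))J/T .
\]
Let $X^0$ be $X$ with each $\xi_j$ replaced by $E_j$. For a Euclidean unit vector $v\in\mathbb R^J$ and $0<\theta<1/w^*$, the inequality $-a-\log(1-a)\le a^2/\{2(1-|a|)\}$ gives
\[
\log E\,e^{\theta\langle v,X^0-\mathbf 1\rangle}\le\frac{\theta^2w^*}{2(1-\theta w^*)} .
\]
Taking $\theta=s/\{w^*(1+s)\}$ yields $P(\langle v,X^0-\mathbf 1\rangle\ge s)\le\exp[-s^2/\{2w^*(1+s)\}]$ for $s>0$.

Now put $s=r\sqrt J/(1+r\sqrt J)$. If $|X-\mathbf 1|\le s$, then $|\log X|\le s/(1-s)=r\sqrt J$, and so $\|S-\mu\|_\circ\le r$. Fix $\epsilon\in(0,1)$ and take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^J$ points. By Theorem \ref{thm:dom}(i),
\[
P(\|S-\mu\|_\circ>r)\le C_T\,(3/\epsilon)^J\exp\Big\{-\frac{(1-\epsilon)^2s^2}{2w^*(1+s)}\Big\}.
\]
The logarithm of the prefactor is $O(\log T)=o(Tr^2)$. Also $s\to0$ and $s^2/w^*\sim Tr^2$. Since $\epsilon$ is arbitrary, the lemma follows.
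\end{proof}

\begin{lem}\label{lem:sep}
Assume (A2) and (A5). Uniformly over neighbors $i,i'$, we have $\|\mu_i-\mu_{i'}\|_\circ\le\omega$ if $k_i=k_{i'}$, and $\|\mu_i-\mu_{i'}\|_\circ\ge(1-o(1))\delta$ otherwise.
\end{lem}

\begin{proof}
The number $\mu_{ib}-\mu_{i'b}$ lies between the smallest and largest values of $f_i-f_{i'}$ on block $b$. So it equals $c+\lambda a_b+e_b$, where $c$ does not depend on $b$, $|e_b|\le\omega$, and $a_b$ lies between the extreme values of $h=h_{k_i}-h_{k_{i'}}$ on the block. For $h=0$ this proves the first claim.

For fixed $u\in(0,1)$, the grid points of block $\lceil uJ\rceil$ converge to $u$. For any admissible choice of the $a_b$, the step function $a$ therefore converges pointwise to $h$. Fatou's lemma and the identity $\|a\|_\circ^2=\frac12\iint\{a(u)-a(v)\}^2du\,dv$ give $\liminf\|a\|_\circ\ge\|h\|_\circ$. The second claim follows, since $\lambda\|h\|_\circ\ge\delta$ and $\omega=o(\delta)$.
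\end{proof}

\emph{Proof of (i).} Put $r_1^2=(2+\eta/8)\log n/T$. Then $r_1\le(\frac12-\kappa)\delta$ for some fixed $\kappa>0$. By Lemma \ref{lem:tail} and a union bound, with probability tending to one,
\begin{equation}\label{eq:all}
\|S_i-\mu_i\|_\circ\le r_1\quad\text{for all }i.
\end{equation}
Call $i$ typical if $\|S_i-\mu_i\|_\circ\le\rho/3$. Lemma \ref{lem:tail} with $r=\min(r_1,\rho/3)$ shows that each subject is atypical with probability at most some $\epsilon_n\to0$. In a cell of size $n'\ge\log n$, the probability of at least $\zeta n'/2$ atypical subjects is at most $(2\epsilon_n^{\zeta/2})^{n'}=o(1/n)$. So with probability tending to one, \eqref{eq:all} holds and the atypical fraction is below $\zeta/2$ in every cell. We work on this event, with $n$ large.

The typical members of one group in one cell form more than a fraction $\zeta/2$ of the cell. They are within $2\rho/3+\omega\le\rho$ of each other, so they are central. Thus every cell contains a central subject from every group.

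Conversely, a central subject $i$ is within $\rho$ of some typical $i'$ in its cell. If their groups differed, Lemma \ref{lem:sep} and \eqref{eq:all} would put them at distance at least $(1-o(1))\delta-r_1-\rho/3>\rho$. Hence $k_i=k_{i'}$ and $\|S_i-\mu_i\|_\circ\le\rho+\rho/3+\omega\le2\rho$.

It follows that central neighbors are within $5\rho$ of each other if they share a group, and at distance at least $(1-o(1))\delta$ if they do not. The cells form a connected array, so Step 3 produces exactly one cluster for each group.

Finally, a remaining subject is within $(\frac12-\kappa+o(1))\delta$ of the central subjects of its own group in its cell. It is at distance at least $(\frac12+\kappa-o(1))\delta$ from the other central subjects there. So Step 4 assigns it correctly.

\emph{Proof of (ii).} By (A4), $\delta\to0$. Fix $A$ with $2A>\|h''\|_\infty$. Take $m_1=\delta(Au^2+h)$, $m_2=\delta Au^2$ and $z^{(k)}=\Psi^{-1}(m_k)$. For small $\delta$ we have $m_k'^2-m_k''<0$, so both densities are log-concave. Uniformly on $[0,1]$, $F_k(y)=y+O(\delta)$ and
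\[
\log z^{(k)}(y)=-m_k(F_k(y))+\log\int e^{m_k}=-m_k(y)+\int m_k+O(\delta^2).
\]
Hence $\ell=\log(z^{(2)}/z^{(1)})=\delta(h-\int h)+O(\delta^2)$.

Put $\alpha=\int(z^{(1)}z^{(2)})^{1/2}$ and $\nu=(z^{(1)}z^{(2)})^{1/2}/\alpha$, so that $\nu=1+O(\delta)$. Both densities integrate to one, which gives $\alpha E_\nu\cosh(\ell/2)=1$ and $E_\nu\sinh(\ell/2)=0$. Thus $-\log\alpha=\delta^2/8+O(\delta^3)$ and $E_\nu\ell=O(\delta^3)$. By Jensen's inequality, the Bayes error for one subject satisfies
\begin{align*}
\beta&=\tfrac12\alpha^TE_\nu\exp\Big\{-\tfrac12\Big|\sum_{j=1}^T\ell(Y_j)\Big|\Big\}\\
&\ge\tfrac12\exp\Big\{-\frac{T\delta^2}8-O(T\delta^3+\sqrt T\delta)\Big\}\ge n^{-1+\eta/8-o(1)} .
\end{align*}
The subjects are independent, so no procedure finds all labels with probability above $(1-\beta)^n$. A correct partition and a coin toss give the correct labels with probability $1/2$. The partition is therefore recovered with probability at most $2(1-\beta)^n\to0$. \qed

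\subsection{Proof of Theorem \ref{thm:fit}}

Put $e_{ij}=R_{ij}-f_i(u_j)=\log\xi_{ij}+\gamma$. For $|s|\le1/2$,
\[
E\,e^{s(\log E_1+\gamma)}=\Gamma(1+s)e^{\gamma s}\le e^{C_1s^2}
\]
with a universal constant $C_1$. For a unit vector $v\in\mathbb R^N$, Theorem \ref{thm:dom}(i) and Markov's inequality then give
\[
P(|\langle v,e_i\rangle|>x)\le2e^{C_1/4}\,C_T\,e^{-x/2}.
\]
Integrating this tail, $E\langle v,e_i\rangle^2\le C_2\log^2T$. Hence both $|Ee_i|^2$ and the largest eigenvalue of $\operatorname{Cov}(e_i)$ are at most $C_2\log^2T$. The vectors $e_i$ are independent, so
\[
E|\Pi e|^2=|\Pi Ee|^2+\operatorname{tr}\{\Pi\operatorname{Cov}(e)\}\le C_2(n+d)\log^2T .
\]
Divide by $nN\ge nT/2$. \qed

\begin{thebibliography}{}

\bibitem[Barlow and Proschan(1966)]{bp66}
Barlow, R. and Proschan, F. (1966). Inequalities for linear combinations of order statistics from restricted families. {\em The Annals of Mathematical Statistics}, 37:1574--1592.

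\bibitem[Barthe and Kolesnikov(2008)]{bk08}
Barthe, F. and Kolesnikov, A. (2008). Mass transport and variants of the logarithmic Sobolev inequality. {\em Journal of Geometric Analysis}, 18:921--979.

\bibitem[Bobkov(1996)]{b96}
Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. {\em The Annals of Probability}, 24:35--48.

\bibitem[Boucheron and Thomas(2012)]{bt12}
Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. {\em Electronic Communications in Probability}, 17(51):1--12.

\bibitem[Bourarach et~al.(2026)]{bhp26}
Bourarach, N., Heck, G., and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. {\em arXiv:2612.35086}.

\bibitem[Chen(2019)]{c19}
Chen, J. (2019). Estimating latent group structure in time-varying coefficient panel data models. {\em The Econometrics Journal}, 22:223--240.

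\bibitem[Chen and Yang(2021)]{cy21}
Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. {\em IEEE Transactions on Information Theory}, 67:4223--4238.

\bibitem[Cordero-Erausquin(2017)]{ce17}
Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. {\em Canadian Journal of Mathematics}, 69:481--501. arXiv:1504.06147.

\bibitem[Ester et~al.(1996)]{eksx96}
Ester, M., Kriegel, H., Sander, J., and Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. In {\em Proceedings of KDD-96}, 226--231.

\bibitem[Han et~al.(2020)]{hmp20}
Han, K., M\"uller, H., and Park, B. (2020). Additive functional regression for densities as responses. {\em Journal of the American Statistical Association}, 115:997--1010.

\bibitem[Han et~al.(2021)]{hly21}
Han, Z., Li, T., and You, J. (2021). Individual heterogeneity learning in distributional data response additive models. {\em arXiv:2105.13008}.

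\bibitem[Jacobsen and Neumeyer(2026)]{jn26}
Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions. {\em arXiv:2607.16016}.

\bibitem[Peng et~al.(2026)]{pswg26}
Peng, J., Stijven, F., Wang, L., and Gilbert, P. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. {\em arXiv:2606.10096}.

\bibitem[Petersen and M\"uller(2016)]{pm16}
Petersen, A. and M\"uller, H. (2016). Functional data analysis for density functions by transformation to a Hilbert space. {\em The Annals of Statistics}, 44:183--218.

\bibitem[Pyke(1965)]{p65}
Pyke, R. (1965). Spacings. {\em Journal of the Royal Statistical Society, Series B}, 27:395--449.

\bibitem[R\'enyi(1953)]{r53}
R\'enyi, A. (1953). On the theory of order statistics. {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

\bibitem[Talagrand(1996)]{t96}
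Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\em Geometric and Functional Analysis}, 6:587--600.

\bibitem[Vogt and Linton(2017)]{vl17}
Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. {\em Journal of the Royal Statistical Society, Series B}, 79:5--27.

\end{thebibliography}
\end{document}
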